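# ST-FADAS: Towards Federated Adaptive Asynchronous Optimization without Tuning

Claude

*Autonomous unpublished manuscript*

## Abstract

Asynchronous federated learning (FL) with an Adam-type server has convergence guarantees, but they require learning rates computed from constants that the server does not know. Searching over a grid removes this requirement at the cost of logarithmic factors in the rate. This paper introduces ST-FADAS, a self-tuned variant of the FADAS method of Wang et al. (2024), and shows that for long enough runs tuning costs only a constant factor. The method is not told the smoothness, initial gap, noise, heterogeneity, delays or law of client arrivals. With high probability it matches the guarantee of the best learning rate and buffer size, and neither the search range nor the confidence level enters the leading terms. One theorem covers uniform arrivals, periodic participation, client-dependent delays and heavy tails of unknown index. A lower bound for zero-respecting methods shows that the general bound is tight.

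## 1. Introduction

In FL, a server trains a model on data held by many clients. Two techniques are common at scale. Adaptive server optimizers apply Adam-type steps to averaged client updates (Reddi et al., 2021). Buffered asynchronous aggregation lets the server proceed without waiting for stragglers (Nguyen et al., 2022).

FADAS (Wang et al., 2024) combines the two. Its analysis assumes smoothness, bounded variances, bounded gradients, bounded delays and uniform arrivals. For $T$ rounds of $M$ updates with $K$ local steps each, its main theorem gives

$$\frac1T\sum_{t}\mathbb E\|\nabla f(x_t)\|_2^2=O\Big(\frac{\sqrt{\mathcal F}\sigma}{\sqrt{TKM}}+\frac{\sqrt{\mathcal F}\sigma_g}{\sqrt{TM}}+\frac{\mathcal F}{T}+\frac{\mathcal FG}{T\sqrt M}+\frac{\mathcal F\tau_{\max}\tau_{\rm avg}}{T}\Big).\tag{1}$$

Here $\mathcal F$ is the initial gap, $\sigma^2$ and $\sigma_g^2$ are the local and global variances, and $G$ bounds the gradients.

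Although the optimizer is adaptive, this guarantee is for a tuned method. The admissible learning rates depend on the smoothness $L$ and the worst delay $\tau_{\max}$, and reaching (1) also requires $\mathcal F,\sigma,\sigma_g$. The delay-adaptive version keeps $\tau_{\max}$ in its step-size conditions and needs the median delay. Both analyses are tied to one law of arrivals. We therefore ask:

*Can one asynchronous adaptive method match its optimally tuned guarantee, up to a constant, without knowing the problem constants or how clients arrive?*

We show that it can. Our contributions are the following.

- We propose ST-FADAS and prove that, with probability $1-\delta$, its output has gradient norm
$$O\Big(\min_{1\le b\le B}\Big\{\sqrt{L\mathcal F(b+\tau)/T}+\omega(b)\Big\}\Big).$$
Here $\tau=M_c/M$ for concurrency $M_c$, and $\omega(b)$ is the unknown error of averaging $b$ rounds. The constant depends only on Adam's momentum parameters. All logarithms are confined to the cap $B=\tilde\Theta(T/M_c)$.
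- In the setting of (1), we recover the leading terms with no tuning and no bound on the delays, and the delay dependence becomes linear in $\tau$. The same algorithm handles several settings outside the scope of (1).
- We prove a matching lower bound for every regular $\omega$, valid even for zero-respecting methods that know all the constants.

The results concern a variant of FADAS, and Section 4 lists the changes. To dispense with bounded gradients, clients occasionally report a difference of losses. With bounded gradients, stochastic gradients alone suffice.

## 2. Related Work

**Asynchronous SGD and asynchronous FL.** Koloskova et al. (2022) and Mishchenko et al. (2022) obtained rates governed by the concurrency, and we use their way of counting delays. Attia et al. (2024) adapt to unknown delay quantiles for homogeneous data. Dahan et al. (2026) treat data-dependent delays with ordered momentum. Erickson and Johansson (2026) show that clipping removes $\tau_{\max}$ under heterogeneity, also with high probability. Sun et al. (2026) study heavy tails. These rates are obtained with parameters set from properties of the problem.

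**Adaptive and tuning-free methods.** AdaMasFL (Yan et al., 2025) is the closest tuning-free asynchronous FL method. It uses normalization and historical directions, needs no heterogeneity bound, and sets its step sizes without problem constants. Gratton and Toint (2026) analyze asynchronous adaptive methods under bounded delays. Our aim is different: we want the *tuned* dependence on every constant. In sequential nonconvex optimization, Attia and Koren (2024) and Khaled and Jin (2024) achieve this up to logarithmic factors under light-tailed noise. In convex optimization a non-constant price of adaptivity is unavoidable (Carmon and Hinder, 2024). We know of no earlier constant-price result for the nonconvex problem, even with one worker.

**Tools we borrow.** Describing participation by the error of a window average follows Wang and Ji (2022). Our fixed-parameter analysis follows those of sign and normalized SGD (Bernstein et al., 2018; Hübler et al., 2025). Random-walk arguments for noisy sufficient-decrease tests come from stochastic line search (Paquette and Scheinberg, 2020; Jin et al., 2021), which assumes estimates of prescribed accuracy. Selecting an output by estimated gradient norm is due to Ghadimi and Lan (2013), and our estimates use the classical median of means. The lower bound combines the chain of Carmon et al. (2020), the two-client split of Arjevani and Shamir (2015), and a cutoff in the spirit of Arjevani et al. (2023).

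## 3. Preliminaries

**Federated learning.** Starting from $x_{\rm in}\in\mathbb R^d$, we minimize
$$f(x)=\frac1N\sum_{i=1}^NF_i(x),\qquad F_i(x)=\mathbb E_{\xi\sim\mathcal D_i}F_i(x;\xi),$$
where the sample losses are continuously differentiable.

**Adaptive optimization.** Fix a partition of the coordinates into groups $I$, each sharing one second-moment estimate. Define the dual norms
$$\|x\|=\max_I\|x_I\|_2,\qquad \|g\|_*=\sum_I\|g_I\|_2 .$$
A single group gives the Euclidean norm of (1). Singleton groups give coordinate-wise Adam and the pair $\ell_\infty,\ell_1$.

Let $\beta_1\ge0$ and $\beta_1^2<\beta_2<1$. From $m_0=0$ and $v_0=0$, the server processes inputs $u_r$ by
$$\begin{aligned}m_r&=\beta_1m_{r-1}+(1-\beta_1)u_r,\\ v_{r,I}&=\beta_2v_{r-1,I}+(1-\beta_2)\|u_{r,I}\|_2^2,\\ x_{r+1,I}&=x_{r,I}-\frac{\eta}{\kappa}\,\frac{m_{r,I}}{\sqrt{v_{r,I}}},\end{aligned}\tag{2}$$
with $0/0=0$. We use the constants
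$$\kappa=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}},\qquad a=\frac{(1-\beta_1\beta_2^{-1/4})(1-\sqrt{\beta_2})\sqrt{1-\beta_1^2/\beta_2}}{(1+\beta_1)^2}\in(0,1].$$

**Asynchronous updates.** There are $M_c$ outstanding jobs. Whenever one returns, the server posts a new job carrying its current instruction. The environment decides which client takes each job and in what order jobs return. A *round* consists of $M$ arrivals and their replacements, and a *window* is a set of consecutive rounds. We write $\tau=M_c/M$. No job is ever cancelled.

## 4. Proposed Method: ST-FADAS

Clients receive two kinds of jobs.

- In a *gradient job* $(x,\eta)$, client $i$ takes $K$ local steps whose iterates $z_k$ stay within distance $\eta$ of $x$. It returns $\frac1K\sum_k\nabla F_i(z_k;\xi_k)$. Projected local SGD with any local learning rate qualifies.
- In a *comparison job* $(y,y')$, it returns the scalar $\frac1K\sum_k[F_i(y;\xi_k)-F_i(y';\xi_k)]$.

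An execution is divided into phases, and the initial jobs belong to the first phase. A window is *clean* if every job returning in it was posted in the current phase. Among disjoint windows of a phase, at most $M_c$ are unclean.

> **Algorithm 1** (training phase). **Input:** start $y$, learning rate $\eta$, window length $b$, number of windows $R$.
>
> 1. Set $x_1=y$ and reset the moments.
> 2. For $r=1,\dots,R$, post gradient jobs $(x_r,\eta)$ for $b$ rounds. If the window is clean, apply (2) to the average $u_r$ of its $bM$ replies. Otherwise leave the model and moments unchanged.

This is FADAS with buffer size $bM$ and three changes: Adam with $\epsilon=0$ replaces AMSGrad, second moments may be grouped, and local steps stay in a ball. Stale replies from the current phase receive full weight.

**Probes.** A probe is a phase of $S$ windows of $B$ rounds each. It returns the median of one number per window, with $0$ used for unclean windows. A *gradient probe* at $z$ posts jobs $(z,0)$ and records the $\|\cdot\|_*$-norm of each window average. A *comparison probe* posts jobs $(y,y')$ and records each window average.

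**Self-tuning.** Call $\theta=\eta/b$ the *speed* of a configuration. It bounds the distance travelled per round. Given $T$, $\delta\in(0,1)$ and an integer $Q\ge0$, set
$$\lambda=\lceil\log_2(4T/\delta)\rceil,\qquad S=4(M_c+\lambda),\qquad P_0=\lambda^2(2Q+\lambda).$$
Let $B$ be the largest power of two not exceeding $T/(6P_0S)$. Put $H=SB$ and $P=\lfloor T/(3H)\rfloor$.

> **Algorithm 2** (ST-FADAS). Set $y=x_{\rm in}$, $\theta=2^Q$, $b=1$ and $\nu=0$. Perform $P$ trials:
>
> 1. Run Algorithm 1 from $y$ with $\eta=\theta b$ and $R=H/b$. Let $y'=x_{R+1}$, and let $z=x_r$ for a uniformly random clean window $r$.
> 2. Obtain $\hat g$ from a gradient probe at $z$, and $\hat D$ from a comparison probe at $(y,y')$.
> 3. If $\hat D\ge a\theta H\hat g/16$, the trial *passes*: set $y\leftarrow y'$ and $\nu\leftarrow\nu-1$. Otherwise set $\nu\leftarrow\nu+1$.
> 4. If $\nu=\lambda$, set $\nu\leftarrow0$ and $b\leftarrow2b$. If now $b>B$, set $b\leftarrow1$ and $\theta\leftarrow\theta/2$.
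>
> **Output** the candidate $z$ with the smallest $\hat g$, denoted $\hat x$.

**Comparison with grid search.** Grid search divides the budget among configurations, so the best one receives only a small share. Algorithm 2 visits configurations from fast to slow, and they all advance the same point $y$. Each configuration visited before the ideal one is at least as fast. While it passes, it therefore makes as much progress as we require of the ideal one. Once its failures exceed its passes by $\lambda$, it is dropped. Hence a constant fraction of the whole budget is productive.

## 5. Theoretical Analysis

We state the assumptions, then treat fixed parameters, self-tuning and the lower bound in turn. Proofs are in the appendices.

**Assumption 5.1 (Smoothness).** There are $L,\mathcal F>0$ such that $f(x_{\rm in})-\inf f\le\mathcal F$ and $\|\nabla F_i(x)-\nabla F_i(y)\|_*\le L\|x-y\|$ for all $i,x,y$.

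Let $i_j$ be the client of job $j$. The *noise* of a gradient job is
$$n_j=\frac1K\sum_k\big[\nabla F_{i_j}(z_k;\xi_k)-\nabla F_{i_j}(z_k)\big].$$
For a comparison job, replace each $z_k$ by $y'+\rho(y-y')$ and integrate over $\rho\in[0,1]$. For a window $W$ of $b$ rounds, put
$$e(W,x)=\Big\|\frac1{bM}\sum_{j\in W}\big(\nabla F_{i_j}(x)-\nabla f(x)\big)\Big\|_*+\Big\|\frac1{bM}\sum_{j\in W}n_j\Big\|_*,$$
where the sums run over the jobs returning in $W$. Let $\mathcal H_t$ be the history of the jobs returned through round $t$, together with the server's random choices made before round $t+1$.

**Definition 5.2 (Averaging modulus).** A nonincreasing function $\omega$ is a *modulus* if $\mathbb E[e(W,x)\mid\mathcal H_t]\le\omega(b)$ for every window $W=\{t+1,\dots,t+b\}$ and every $\mathcal H_t$-measurable $x$.

The modulus replaces the four assumptions on variance, gradients, delays and arrivals behind (1). The algorithm never uses it. We write
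$$\Psi(b)=\sqrt{L\mathcal F(b+\tau)/T}+\omega(b).$$

### 5.1 Convergence Rate with Fixed Parameters

The first result is the benchmark that self-tuning must meet.

**Theorem 5.3.** *Under Assumption 5.1, run Algorithm 1 from $x_{\rm in}$ for $T=Rb$ rounds. For every $\eta>0$ and every modulus $\omega$,*
$$\frac1R\sum_{r=1}^R\mathbb E\|\nabla f(x_r)\|_*\le\frac1a\Big[\frac{\mathcal Fb}{\eta T}+3L\eta\Big(1+\frac\tau b\Big)+2\omega(b)\Big].$$
*For $\eta=b\sqrt{\mathcal F/(LT(b+\tau))}$, the right side is at most $4\Psi(b)/a$.*

### 5.2 Convergence Rate of ST-FADAS

**Theorem 5.4 (Main result).** *Let Assumption 5.1 hold and let $\omega$ be a modulus. Suppose that $T\ge6P_0S$ and $2^{-Q}\le\sqrt{\mathcal F/L}\le2^Q$. Then Algorithm 2 uses at most $T$ rounds and, with probability at least $1-\delta$,*
$$\|\nabla f(\hat x)\|_*\le\frac{1500}{a}\min_{b\in\{1,\dots,B\}}\Psi(b).$$

**Remark 5.5.** With $Q=\lceil\log_2^2T\rceil$, every fixed problem meets both conditions for large $T$, and $B=\tilde\Theta(T/M_c)$. We use this choice whenever we hide logarithms or say "for large $T$".

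In the corollaries we use one group and assume, as is implicit in (1), that samples are *fresh*. This means that each sample has law $\mathcal D_i$ given the earlier arrivals, the arriving job's client and instruction, and that job's earlier samples. Stochastic gradients are unbiased. Unless stated otherwise,
$$\mathbb E\|\nabla F_i(x;\xi)-\nabla F_i(x)\|^2\le\sigma^2,\qquad\frac1N\sum_i\|\nabla F_i(x)-\nabla f(x)\|^2\le\sigma_g^2 .$$

**Corollary 5.6 (The setting of FADAS).** *In Theorem 5.4, suppose that given $\mathcal H_t$ the clients of round $t+1$ form a uniform $M$-subset. Let $\bar\sigma=\sigma/\sqrt{KM}+\sigma_g/\sqrt M$.*

*(i) With probability at least $1-\delta$,*
$$\|\nabla f(\hat x)\|^2=O\Big(\frac{\sqrt{L\mathcal F}\sigma}{\sqrt{TKM}}+\frac{\sqrt{L\mathcal F}\sigma_g}{\sqrt{TM}}+\frac{L\mathcal F(1+\tau)}{T}+\frac{\bar\sigma^2}{B}\Big).\tag{3}$$
*The last term can be deleted once $B\ge\bar\sigma\sqrt{T/(L\mathcal F)}$, which holds for large $T$.*

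*(ii) Suppose also that $\|\nabla F_i\|\le G$. Let comparison jobs instead return $\frac1K\sum_k\langle\nabla F_i(z_k;\xi_k),y-y'\rangle$, with fresh uniform points $z_k$ on the segment $[y,y']$. Then (3) holds with the extra term $G^2/(KMB)$. For $\delta=1/(TKM)$, the resulting bound also holds for $\mathbb E\|\nabla f(\hat x)\|^2$.*

**Comparison to FADAS.** Part (ii) uses the oracle of (1) and its assumptions other than bounded delay. It needs no problem constants, and its bound involves neither $\tau_{\max}$ nor $1/\epsilon$. The terms containing $B$ are $\tilde O((1+\tau)/T)$.

The analysis of FADAS measures $\tau_t^{\max}$ over all clients. Only $M$ jobs are posted in each round after the first, so the oldest of the $M_c$ outstanding jobs has age at least $\min\{t-1,\tau-1\}$. For $T\ge4\tau$ it follows that $\tau=O(1+\min\{\tau_{\rm avg},\tau_{\rm median}\})$. Our delay dependence is therefore at most linear in the statistics that enter both FADAS bounds through products.

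**Corollary 5.7 (Other environments).** *In each setting below, under the conditions of Theorem 5.4, with probability at least $1-\delta$,*
$$\|\nabla f(\hat x)\|=O\big(E+\sqrt{L\mathcal F(1+\tau)/T}+\omega(B)\big).$$
*The modulus is given in Appendix B, and the term $\omega(B)$ can be deleted for large $T$.*

*(a) Heavy tails. Arrivals are uniform, and the gradient noise has only a $p$-th moment bounded by $\sigma^p$, for an unknown $p\in(1,2]$. Then*
$$E=\sigma^{\frac p{3p-2}}\Big(\frac{L\mathcal F}{TKM}\Big)^{\frac{p-1}{3p-2}}+\Big(\frac{L\mathcal F\sigma_g^2}{TM}\Big)^{1/4}.$$

*(b) Client-dependent delays. Each job goes to an independent uniform client, which queues it if busy. The return order may depend arbitrarily on the clients, and $\|\nabla F_i-\nabla f\|\le\zeta$. Then*
$$E=\Big(\frac{L\mathcal F(\sigma^2/K+\zeta^2)}{TM}\Big)^{1/4}+\Big(\frac{L\mathcal F\zeta\tau}{T}\Big)^{1/3}.$$

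*(c) Periodic participation. The arrival sequence is a concatenation of arbitrary permutations of the clients. Then*
$$E=\Big(\frac{L\mathcal F\sigma^2}{TKM}\Big)^{1/4}+\Big(\frac{L\mathcal F\sigma_gN}{TM}\Big)^{1/3}.$$

**Comparison to other methods.** The exponent in (a) is that of the lower bound of Zhang et al. (2020). For unknown $p$, the gradient-only normalized methods of Hübler et al. (2025) and Liu and Zhou (2025) have the smaller exponent $(p-1)/(2p)$.

In (b), take $K=M=1$ and suppress $L\mathcal F$. For sub-Weibull noise with tail parameter $\vartheta$, the tuned method of Erickson and Johansson (2026) reaches gradient norm $\varepsilon$ in
$$\tilde O\Big(\frac{(\sigma^2+\zeta^2)\log^{2\vartheta}(1/\delta)}{\varepsilon^4}+\frac{(\sigma+\zeta)M_c\log^{\vartheta}(1/\delta)}{\varepsilon^3}+\frac{M_c}{\varepsilon^2}\Big)$$
updates. For small $\varepsilon$, ST-FADAS needs $O((\sigma^2+\zeta^2)\varepsilon^{-4}+\zeta M_c\varepsilon^{-3}+M_c\varepsilon^{-2})$, with finite variance and no tuning. On the other hand, their method uses no loss values and assumes smoothness only of $f$.

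### 5.3 Optimality

A method started at $0$ is *zero-respecting* if its query points and output use only coordinates that were nonzero in some available gradient. The gradients available to the server are those of returned jobs. Those available to a client are the server's at posting time and those computed earlier in its own job. ST-FADAS with projected local SGD is zero-respecting.

**Theorem 5.8.** *Use the Euclidean norm. Let $\omega>0$ be nonincreasing with $w\omega(w)$ nondecreasing, and let $b\ge1$ be an integer with $b+\tau\le T$. For all $L,\mathcal F>0$, there are a problem satisfying Assumption 5.1 and an environment with modulus $\omega$ on which every zero-respecting method, for every $K$, has*
$$\|\nabla f(\hat x)\|\ge c\min\Big\{\omega(b),\sqrt{L\mathcal F(b+\tau)/T}\Big\}$$
*after $T$ rounds. The constant $c>0$ is universal.*

**Remark 5.9.** Suppose that $\omega(b)\ge\sqrt{L\mathcal F(b+\tau)/T}$ holds at $b=1$ and fails at $b=B$. This is the case for large $T$ whenever $\omega$ decays polynomially. The largest $b$ for which it holds satisfies $\Psi(b+1)\le2\sqrt2\sqrt{L\mathcal F(b+\tau)/T}$, so Theorems 5.4 and 5.8 match up to a constant. This is optimality over all environments with modulus $\omega$. It does not exclude faster rates in a narrower class, for example by caching client updates.

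## 6. Conclusion

We showed that an asynchronous adaptive FL method can find its own learning rate and buffer size while losing only a constant factor, for any arrival process described by an averaging modulus. The result is theoretical: the constants and the required horizon are large, and we report no experiments. We leave open whether the AMSGrad maximum can be kept, and whether loss comparisons can be avoided without bounded gradients.

## A. Convergence Analysis with Fixed Parameters

*Proof of Theorem 5.3.* We first prove a pathwise inequality for any training phase. Let $\mathcal R$ be its set of clean windows, and let $e_r=e(W_r,x_r)$ for each window $W_r$.

**Bounding the staleness.** By Lemma D.1, each step has norm at most $\eta$. A job posted in window $r'$ and returned in window $r$ therefore evaluates its gradients within distance $\eta(1+r-r')$ of $x_r$. That job is outstanding at $r-r'$ window boundaries, and each boundary has $M_c$ outstanding jobs. The numbers $r-r'$ thus sum to at most $M_cR$. Smoothness of the $F_i$ gives
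$$\sum_{r\in\mathcal R}\|u_r-\nabla f(x_r)\|_*\le\sum_{r=1}^Re_r+L\eta R\Big(1+\frac\tau b\Big).\tag{4}$$

**Bounding the decrease.** For $r\in\mathcal R$, smoothness of $f$ gives
$$f(x_r)-f(x_{r+1})\ge\langle u_r,x_r-x_{r+1}\rangle-\eta\|u_r-\nabla f(x_r)\|_*-L\eta^2/2 .$$

**Merging pieces.** Sum over $\mathcal R$ and apply Lemma D.1 to the sequence of clean windows. Then use $\|u_r\|_*\ge\|\nabla f(x_r)\|_*-\|u_r-\nabla f(x_r)\|_*$, $a\le1$ and (4). This yields
$$\frac{f(x_1)-f(x_{R+1})}{\eta R}\ge\frac aR\sum_{r\in\mathcal R}\|\nabla f(x_r)\|_*-\frac2R\sum_{r=1}^Re_r-3L\eta\Big(1+\frac\tau b\Big).\tag{5}$$
In Theorem 5.3 every window is clean, the left side is at most $\mathcal Fb/(\eta T)$, and $\mathbb Ee_r\le\omega(b)$. Taking expectations proves the first claim. The second follows by substitution. ∎

## B. Convergence Analysis for ST-FADAS

*Proof of Theorem 5.4.* Each trial takes $3H$ rounds, so the budget is respected. The definitions give $P\ge2P_0\ge3$. Hence $T/(3H)<P+1\le4P/3$, that is, $T/H\le4P$.

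Fix a power of two $b^*\le B$ and put
$$\psi=\Psi(b^*),\qquad\bar\theta=\sqrt{\frac{\mathcal F}{LT(b^*+\tau)}}.$$
Let $\theta^*$ be the power of two in $(\bar\theta/2,\bar\theta]$, and call $(\theta^*,b^*)$ the *ideal* configuration. Then
$$L\theta^*(b^*+\tau)+\omega(b^*)\le\psi,\qquad\mathcal F/\theta^*<2T\psi,\qquad\omega(B)\le\psi.\tag{6}$$
Since $1\le b^*+\tau\le T$, we have $2^{-Q}/(2T)<\theta^*\le2^Q$. There are thus at most $2Q+\lambda$ speeds from $2^Q$ down to $\theta^*$, each with at most $\lambda$ window lengths. So at most $P_0/\lambda$ configurations precede or equal the ideal one.

**Accurate probes.** By Lemma D.2 and (6), outside an event of probability $2P\cdot2^{-\lambda}$, all trials satisfy
$$\big|\hat g-\|\nabla f(z)\|_*\big|\le32\psi,\qquad\big|\hat D-(f(y)-f(y'))\big|\le32\theta H\psi.\tag{7}$$

**Typical trials.** Call a trial of the ideal configuration *typical* if
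$$\frac1R\sum_{r=1}^Re_r\le6\omega(b^*)\qquad\text{and}\qquad\|\nabla f(z)\|_*\le\frac6{|\mathcal R|}\sum_{r\in\mathcal R}\|\nabla f(x_r)\|_* .$$
By Markov's inequality, each condition fails with probability at most $1/6$ given the history before the trial.

Let $X_p=-1$ if trial $p$ is ideal and typical, $X_p=1$ if it is ideal and not typical, and $X_p=0$ otherwise. Since $\frac13\cdot2+\frac23\cdot\frac12=1$, the process $2^{X_1+\dots+X_p}$ is a nonnegative supermartingale starting at $1$. By Ville's inequality, outside an event of probability $2^{-\lambda}$,
$$X_1+\dots+X_p<\lambda\quad\text{for all }p.\tag{8}$$

The two exceptional events have total probability at most $(2P+1)2^{-\lambda}\le\delta$. Fix an outcome satisfying (7) and (8). Suppose, for a contradiction, that every trial has
$$a\hat g>1024\psi.\tag{9}$$

**The ideal configuration is never dropped.** Consider a typical trial. We have $R\ge S\ge4M_c$, so $|\mathcal R|\ge3R/4$. Also $\eta R=\theta^*H$. Inequalities (5) and (6) give
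$$\frac{f(y)-f(y')}{\theta^*H}\ge\frac a8\|\nabla f(z)\|_*-12\psi .$$
By (7) and (9),
$$\frac{\hat D}{\theta^*H}\ge\frac a8\hat g-(4+12+32)\psi\ge\frac a{16}\hat g .$$
So every typical trial passes. While the ideal configuration is in use, $\nu$ is therefore at most the sum in (8), and it never reaches $\lambda$.

**Many trials pass.** It follows that at most $P_0/\lambda$ configurations are used, all with $\theta\ge\theta^*$. In each, failures exceed passes by at most $\lambda$. If $P_+$ trials pass in total, then $P\le2P_++P_0$. Hence $P_+\ge P/4$.

**Few trials can pass.** By (7) and (9), a passing trial has
$$f(y)-f(y')\ge\theta H\Big(\frac{a\hat g}{16}-32\psi\Big)\ge32\theta^*H\psi .$$
The point $y$ changes only in passing trials, so these decreases sum to at most $\mathcal F$. By (6),
$$P_+\le\frac{\mathcal F}{32\theta^*H\psi}<\frac T{16H}\le\frac P4 ,$$
a contradiction.

Some trial therefore has $\hat g\le1024\psi/a$, and (7) gives $\|\nabla f(\hat x)\|_*\le1056\psi/a$. Finally, take $b^*$ to be a minimizer of $\Psi$ on $\{1,\dots,B\}$, rounded up to a power of two. Rounding increases $\Psi$ by a factor of at most $\sqrt2$, and $1056\sqrt2<1500$. ∎

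*Proof of Corollaries 5.6 and 5.7.*

**Minimizing $\Psi$.** Suppose that $\omega(b)=\sum_lA_lb^{-\alpha_l}$, with zero terms omitted. Put $b_l=(A_l^2T/(L\mathcal F))^{1/(1+2\alpha_l)}$, so that $\sqrt{L\mathcal Fb_l/T}=A_lb_l^{-\alpha_l}$. Choosing $b=\min\{B,\lceil\max\{1,\max_lb_l\}\rceil\}$ gives
$$\Psi(b)\le\sqrt{\frac{L\mathcal F(1+\tau)}T}+2\sum_lA_l^{\frac1{1+2\alpha_l}}\Big(\frac{L\mathcal F}T\Big)^{\frac{\alpha_l}{1+2\alpha_l}}+\omega(B).\tag{10}$$
The last term is unnecessary if $B\ge\max_lb_l$, which holds for large $T$. It remains to find a modulus in each setting.

**Sample noise.** Over $b$ rounds, the average noise is an average of $KMb$ martingale differences. Each has second moment at most $\sigma^2$; for comparison jobs, apply Jensen's inequality to the integral. The expected norm is thus at most $\sigma/\sqrt{KMb}$.

With $p$-th moments, use the Euclidean von Bahr–Esseen inequality $\mathbb E\|\sum_k d_k\|^p\le2\sum_k\mathbb E\|d_k\|^p$, valid for martingale differences and $p\in[1,2]$ (see Hübler et al., 2025). The bound becomes $2\sigma(KMb)^{-(p-1)/p}$.

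**Client error.** We bound the expectation of the first term of $e(W,x)$.

- Under uniform arrivals, the round averages are martingale differences with second moment at most $\sigma_g^2/M$. The bound is $\sigma_g/\sqrt{Mb}$.
- In (b), the $bM$ jobs posted in $W$ have independent uniform clients. The jobs returned in $W$ are obtained from them by exchanging at most $M_c$ jobs. The bound is $\zeta/\sqrt{Mb}+2\zeta\tau/b$.
- In (c), complete permutations contribute zero. There are at most two incomplete ones, each contributing a sum of norm at most $N\sigma_g$. The bound is $2N\sigma_g/(Mb)$.

Adding the sample and client bounds gives a modulus. Then (10) proves Corollary 5.6(i) and Corollary 5.7.

**Gradient-only comparisons.** In Corollary 5.6(ii), define the noise of a comparison job as for a gradient job. A clean comparison window then has one additional error. It is the inner product of $y-y'$ with the average of the vectors
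$$\nabla F_i(z_k)-\int_0^1\nabla F_i(y'+\rho(y-y'))\,d\rho .$$
Count these vectors as zero for jobs of other phases. They are martingale differences with second moment at most $G^2$. Lemma D.2 therefore holds with $\omega(B)+G/\sqrt{KMB}$ in place of $\omega(B)$, and the proof of Theorem 5.4 applies with $\psi=\Psi(b^*)+G/\sqrt{KMB}$. The exceptional event adds at most $G^2\delta\le G^2/(KMB)$ to the expectation. ∎

## C. Proof of the Lower Bound

*Proof of Theorem 5.8.* Let $d=\lceil2T/(b+\tau)\rceil+1\le4T/(b+\tau)$, and take $\phi,h,c_1$ from Lemma D.3. Set
$$\alpha=\min\Big\{\frac{\omega(b)}{c_1},\sqrt{\frac{L\mathcal F(b+\tau)}{8c_1T}}\Big\},\qquad\ell=\frac{c_1\alpha}L,\qquad F_\pm(x)=\alpha\ell\,(\phi\pm h)(x/\ell).$$
Half of the clients have each type $\pm1$, there is no sample noise, and $x_{\rm in}=0$. Both functions are $L$-smooth, and the gap is at most $2d\alpha\ell\le\mathcal F$.

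Jobs go to distinct clients and return in posting order. Their types alternate in blocks of $bM$ jobs. In a window of $w$ rounds, one type exceeds the other by at most $\min\{w,b\}$ rounds. By the two monotonicity conditions on $\omega$,
$$e(W,x)\le c_1\alpha\min\{1,b/w\}\le\omega(w).$$

Let $j_l$ be the first job that computes a gradient with a nonzero coordinate of index at least $l$. By Lemma D.3(iii), this job has type $(-1)^{l+1}$ and cannot reach coordinate $l+1$. Job $j_{l+1}$ has the opposite type, so it cannot discover coordinate $l$ by itself. It must therefore be posted after job $j_l$ returns. Hence $j_{l+1}\ge j_l+M_c$, and $j_{l+1}$ lies in a later block than $j_l$. It follows that
$$j_d>(d-1)M\max\{b,\tau\}\ge TM .$$
The output thus has $\hat x_d=0$, and Lemma D.3(ii) gives $\|\nabla f(\hat x)\|\ge\alpha/2$. ∎

## D. Supporting Lemmas

**Lemma D.1 (Adam steps).** *For every finite input sequence, update (2) satisfies*
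$$\|x_{r+1}-x_r\|\le\eta\qquad\text{and}\qquad\sum_r\langle u_r,x_r-x_{r+1}\rangle\ge a\eta\sum_r\|u_r\|_* .$$

*Proof.* It suffices to treat one group. Discard initial zero inputs, so that $h_r=\sqrt{v_r}>0$. By Cauchy–Schwarz,
$$\|m_r\|_2\le(1-\beta_1)\Big(\sum_{s\le r}(\beta_1^2/\beta_2)^{r-s}\Big)^{1/2}\Big(\sum_{s\le r}\beta_2^{r-s}\|u_s\|_2^2\Big)^{1/2}\le\kappa h_r,$$
which is the first claim.

Put $w_r=\|m_r\|_2/\sqrt{h_r}$, $w_0=0$ and $q=\beta_1\beta_2^{-1/4}<1$. We have $(1-\beta_1)u_r=m_r-\beta_1m_{r-1}$ and $h_r\ge\sqrt{\beta_2}\,h_{r-1}$. Hence
$$(1-\beta_1)\sum_r\frac{\langle u_r,m_r\rangle}{h_r}\ge\sum_r(w_r^2-qw_rw_{r-1})\ge(1-q)\sum_rw_r^2\ge(1-q)\frac{(\sum_r\|m_r\|_2)^2}{\sum_rh_r}.$$
Let $U=\sum_r\|u_r\|_2$. The triangle inequality and subadditivity of the square root give
$$\sum_r\|m_r\|_2\ge\frac{1-\beta_1}{1+\beta_1}U,\qquad\sum_rh_r\le\frac{\sqrt{1-\beta_2}}{1-\sqrt{\beta_2}}U .$$
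Substituting and multiplying by $\eta/(\kappa(1-\beta_1))$ proves the second claim. ∎

**Lemma D.2 (Probes).** *In any trial, each of the following holds with probability at least $1-2^{-\lambda}$:*
$$\big|\hat g-\|\nabla f(z)\|_*\big|\le32\omega(B),\qquad\big|\hat D-(f(y)-f(y'))\big|\le32\theta H\omega(B).$$

*Proof.* For a window $W$ of a gradient probe, let $Z_W=e(W,z)$. If $W$ is clean, its number is within $Z_W$ of $\|\nabla f(z)\|_*$.

For a comparison probe, let $Z_W=\int_0^1e(W,y'+\rho(y-y'))\,d\rho$. Apply the fundamental theorem of calculus to each sample loss. The number of a clean window is then within $\|y-y'\|Z_W\le\theta HZ_W$ of $f(y)-f(y')$.

In both cases $Z_W$ has mean at most $\omega(B)$ given the history before $W$. Call $W$ *bad* if $Z_W>32\omega(B)$, which has conditional probability at most $1/32$. By successive conditioning and a union bound over sets of windows, the probability that at least $S/4$ windows are bad is at most
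$$2^S32^{-S/4}=2^{-S/4}\le2^{-\lambda}.$$
Otherwise, since at most $M_c\le S/4$ windows are unclean, more than half are clean and not bad. The median then has the stated accuracy. ∎

**Lemma D.3 (Hard pair).** *There is a universal $c_1$ such that, for every $d$, there are $\phi,h:\mathbb R^d\to\mathbb R$ with the following properties in the Euclidean norm.*

*(i) The functions $\phi\pm h$ are $c_1$-smooth, $\|\nabla h\|\le c_1$, and $\phi(0)-\inf\phi\le2d$.*

*(ii) If $x_d=0$, then $\|\nabla\phi(x)\|\ge1/2$.*

*(iii) Let $s=\pm1$, and suppose that $x_k=0$ for all $k\ge l$. Then $\partial_k(\phi+sh)(x)=0$ for $k>l$, and also for $k=l$ when $s=(-1)^l$.*

*Proof.* Fix a smooth nondecreasing $\Gamma$ that equals $0$ on $(-\infty,1/4]$ and $1$ on $[1/2,\infty)$. Since $\Gamma\ge0$ and $\Gamma''$ is bounded, $(\Gamma')^2=O(\Gamma)$. Put $p_0=1$ and $p_k=\Gamma(x_k)$, and define
$$\phi=\sum_{l=1}^d\Big[\tfrac12\min\{x_l,0\}^2-p_{l-1}(1+\tanh x_l)\Big],$$
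$$h=\sum_{l=1}^d(-1)^l\pi_l\tanh x_l,\qquad\pi_l=p_{l-1}\prod_{k=l}^d(1-p_k).$$

For (iii), use $\Gamma(0)=\Gamma'(0)=0$. The partial derivatives beyond $l$ vanish, while $\partial_l\phi=-p_{l-1}$ and $\partial_lh=(-1)^lp_{l-1}$.

For (ii), let $l$ be the first index with $x_l<1/2$. Then $p_{l-1}=1$, and every term of $\partial_l\phi$ is nonpositive. Hence $|\partial_l\phi|\ge\max\{-x_l,0\}+\operatorname{sech}^2x_l\ge1/2$.

For (i), note that $\phi(0)\le0$ and $\phi\ge-2d$. The quadratic part of $\phi$ is $1$-smooth, and the rest has a tridiagonal Hessian with bounded entries.

To treat $h$, consider independent coins $0,\dots,d$ with success probabilities $p_k$. Then $\pi_l$ is the probability that the last success is at $l-1$, so $\sum_l\pi_l\le1$. Coin $k$ matters only if all later coins fail. Thus $\partial\pi_l/\partial p_k$ equals $\prod_{m>k}(1-p_m)$ times a factor depending only on $p_0,\dots,p_{k-1}$, and the absolute values of these factors sum over $l$ to at most $2$. For $k<k'$ it follows that
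$$A_k:=\sum_l|\partial_k\pi_l|\le2\Gamma'(x_k)\prod_{m>k}(1-p_m),$$
$$A_{kk'}:=\sum_l|\partial_k\partial_{k'}\pi_l|\le2\Gamma'(x_k)\Gamma'(x_{k'})\prod_{m>k,\ m\ne k'}(1-p_m),$$
and also $\sum_l|\partial_k^2\pi_l|\le2|\Gamma''(x_k)|$.

Because $(\Gamma')^2=O(\Gamma)$, the number $A_k^2$ is at most a constant times the probability that the last success is at $k$. Likewise, $A_{kk'}^2$ is at most a constant times the probability that the last two successes are at $k$ and $k'$. So $\sum_kA_k^2$ and $\sum_{k<k'}A_{kk'}^2$ are $O(1)$.

Now $|\partial_kh|\le A_k+\pi_k$, which gives $\|\nabla h\|=O(1)$. The Hessian of $h$ is the sum of three parts:

- a diagonal matrix with bounded entries;
- the matrix $\big((-1)^l\,\partial_k\pi_l\operatorname{sech}^2x_l\big)_{k,l}$ and its transpose, each with Frobenius norm at most $(\sum_kA_k^2)^{1/2}$;
- a symmetric off-diagonal matrix whose entries are bounded by $A_{kk'}$.

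Each part has operator norm $O(1)$, independently of $d$. ∎
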